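\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp convergence rates of the matrix splitting Kronecker product method for parabolic time-dependent linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrix splitting Kronecker product (MSKP) method of Jiang, Zhang and Zhou solves for all $m$ time steps of a linear evolution problem at once. Its convergence theorem bounds a spectral radius, which determines neither the number of iterations nor good splitting parameters. We correct the parameter range of that theorem. We then determine, up to constant factors, the least worst-case iteration count that fixed parameters can achieve with exact inner solves. Suppose that the time discretization is dissipative of order $2r$ with stable boundary formulas, and that the spatial operator, scaled by the step size, is self-adjoint with extreme eigenvalues $0\le\mu_-\le\mu_+$. For a tolerance $\eps\le1/4$, let $\ell=\log(1/\eps)$ and assume that $\eta=\mu_-+\ell/m$ is small relative to $\min\{1,\mu_+\}$. Then the optimal count has order $\ell\min\{\eta^{-\nu},(\mu_+/\eta)^{1/2}\}$, where $\nu=(2r-1)/(2r)$ without relaxation, $\nu=(2r-1)/(3r-1)$ for MSKP, and $\nu=1/2$ for GMRES with the MSKP preconditioner. Explicit parameters attain these orders, and the upper bounds extend to sectorial operators. We verify the assumptions for the fifth-order generalized Adams method, whose three exponents are $5/6$, $5/8$ and $1/2$.
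\end{abstract}

\noindent\textbf{AMS subject classifications:} 65F08, 65F10, 65L06, 65M22.

\noindent\textbf{Key words:} Time-dependent linear systems, Matrix splitting Kronecker product method, Boundary value methods, Convergence rate, Optimal parameters, Preconditioning.

\section{Introduction}

This paper concerns time-dependent linear systems (TDLSs)
\begin{equation}\label{eq:ode}
 M\dot U(t)=-KU(t)+F(t),\qquad U(0)=\Psi,
\end{equation}
where $M$ and $K$ are real matrices and $M$ is nonsingular. Semi-discretized parabolic equations and differential Sylvester equations have this form. A boundary value method (BVM) \cite{BT} with $m$ steps of size $\tau$ turns \eqref{eq:ode} into one sparse system
\begin{equation}\label{eq:sys}
 Q\bm u=\bm b,\qquad Q=A\otimes M+\tau B\otimes K .
\end{equation}

Several matrix splitting methods solve \eqref{eq:sys} by alternating between time and space, in the manner of Peaceman and Rachford \cite{PR}. Chen introduced the Kronecker product splitting (KPS) method with one parameter \cite{Chen14} and its generalization (GKPS) with two parameters $\alpha,\beta$ \cite{Chen15}. Building on the general alternating-direction framework of \cite{JSZ}, Jiang, Zhang and Zhou \cite{JZZ} added a relaxation parameter $\omega$ and obtained the MSKP method. They also used it to precondition GMRES (GMRES-MSKP). Their convergence theorem \cite[Section~3.3]{JZZ} assumes that the eigenvalues $\lambda$ of $B^{-1}A$ and $\mu$ of $\tau M^{-1}K$ satisfy $\Re\lambda>0$ and $\Re\mu\ge0$. It asserts that the iteration matrix $T$ has spectral radius
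\begin{equation}\label{eq:old}
 \rho(T)\le\frac\omega2+\Big(1-\frac\omega2\Big)\max_\lambda\Big|\frac{\lambda-\beta}{\lambda+\alpha}\Big|<1
 \quad\text{for }\alpha>0,\ 0<\beta\le\min_\mu\Re\mu,\ 0\le\omega<2 .
\end{equation}
The parameters are predicted there by regression, and a rate analysis is left as future work. Related spectral radius comparisons appear in \cite{JSZ,ZX}. For monotone operators, Bartz, Dao and Phan \cite{BDP} give convergence conditions for relaxed splittings with two step sizes, and Brice\~no-Arias, Rold\'an and Taylor \cite{BRT} give tight contraction factors under cocoercivity and strong monotonicity.

These results do not settle how the cost of solving \eqref{eq:sys} grows with $m$. The matrix $B^{-1}A$ is far from normal, and eigenvalues are known to mislead for Toeplitz matrices and waveform relaxation \cite{RT,LW}. Indeed, $\rho(T)$ can stay below a constant less than one while the iteration count grows at least like $m$ (Remark~\ref{rem:rho}). Factors that are tight over a class of operators give no lower bound for a particular time discretization. There are also two difficulties with \eqref{eq:old} itself. It can fail for large $\alpha$, and the matrix $B$ displayed in \cite{JZZ} has a zero row.

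We remove the zero row by eliminating the known initial value, and we replace the parameter range in \eqref{eq:old} by an exact one (Theorem~\ref{thm:region}). Our main result, Theorems~\ref{thm:upper} and~\ref{thm:lower}, determines the optimal iteration count. Assume that the BVM is $r$-dissipative (Definition~\ref{def:bvm}), $M$ is symmetric positive definite and $K$ is symmetric positive semidefinite. Let $\mu_-\le\mu_+$ be the extreme eigenvalues of $\tau M^{-1}K$, let $\eps\le1/4$, and put $\ell=\log(1/\eps)$ and $\eta=\mu_-+\ell/m$. If $\eta$ is small relative to $\min\{1,\mu_+\}$, then the worst-case number $N$ of iterations for tolerance $\eps$, with fixed parameters and exact inner solves, satisfies
\begin{equation}\label{eq:main}
 \min_{\text{parameters}}N\ \asymp\ \ell\,\min\big\{\eta^{-\nu},(\mu_+/\eta)^{1/2}\big\},
\end{equation}
where
\begin{equation}\label{eq:nu}
 \nu=\frac{2r-1}{2r}\ \text{ for GKPS},\qquad
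 \nu=\frac{2r-1}{3r-1}\ \text{ for MSKP},\qquad
 \nu=\frac12\ \text{ for GMRES-MSKP}.
\end{equation}
This holds for each such pair $(M,K)$, with constants that depend only on the BVM. For $r\ge2$ and large $\mu_+$, relaxation therefore improves the order of the cost, and GMRES improves it again. Parameters of optimal order are given by a closed formula. The upper bounds also hold when $M^{-1}K$ is sectorial.

The upper bounds use exponential weighting in time, which was recently applied to optimize Schwarz waveform relaxation \cite{RGK}. They also use normal mode analysis \cite{GKS}; see \cite{CF} for related Green's function estimates. The lower bounds use wave packets, a standard tool for pseudospectra \cite{TE}. Ours are built so that the iteration acts on them exactly as a Fourier multiplier.

Section~\ref{sec:setting} describes the discretization and the method. Section~\ref{sec:conv} contains the convergence analysis. Section~\ref{sec:appl} verifies the assumptions for the scheme and the two partial differential equations tested in \cite{JZZ}, and Section~\ref{sec:concl} concludes.

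\section{Solving TDLSs}\label{sec:setting}

We write $x\lesssim y$ or $x=O(y)$ for an inequality up to a constant factor, and $x\asymp y$ when $x\lesssim y\lesssim x$. Constants depend only on the BVM and, where it occurs, on the sector angle $\phi$.

\subsection{Discretization of TDLSs}

Fix $s=s_1+s_2$ with $s_1\ge1$ and $s_2\ge0$. An $s$-step BVM is given by real matrices $\tilde A,\tilde B$ indexed by $0,\dots,m$. The \emph{main rows} $s_1\le i\le m-s_2$ are
\[
 (\tilde Ax)_i=\sum_{j=0}^sa_jx_{i-s_1+j},\qquad (\tilde Bx)_i=\sum_{j=0}^sb_jx_{i-s_1+j}.
\]
The other $s$ rows are \emph{boundary rows}. Row $0$ is $(\tilde Ax)_0=x_0$, $(\tilde Bx)_0=0$. Rows $1,\dots,s_1-1$ involve only $x_0,\dots,x_s$, and the last $s_2$ rows involve only $x_{m-s},\dots,x_m$. No coefficient depends on $m$. Since $U(0)$ is known, we take $A$ and $B$ in \eqref{eq:sys} to be $\tilde A$ and $\tilde B$ without row and column $0$. The iteration of \cite{JZZ} reduces to the one below when the zeroth block of its starting vector is exact.

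Let
\[
 p_A(\zeta)=\sum_{j=0}^sa_j\zeta^j,\qquad p_B(\zeta)=\sum_{j=0}^sb_j\zeta^j,\qquad
 \Lambda(\theta)=\frac{p_A(e^{\ii\theta})}{p_B(e^{\ii\theta})}.
\]
The curve $\Lambda$ is the \emph{boundary locus}. We impose two conditions on the main rows, where $r\ge1$ is an integer.
\begin{itemize}
\item[(D1)] $p_A(1)=0$ and $p_A'(1)=p_B(1)$. The polynomial $p_B$ has no zero on the unit circle and exactly $s_1$ zeros inside it.
\item[(D2)] $\Re\Lambda(\theta)\asymp\theta^{2r}$ for $|\theta|\le\pi$.
\end{itemize}
They imply $\Lambda(\theta)=\ii\theta+O(\theta^2)$ and $|\Lambda(\theta)|\asymp|\theta|$ on $[-\pi,\pi]$.

Let $\mathbb H=\{\Re z\le0\}\cup\{\infty\}$, a compact subset of the Riemann sphere. Put $p_z=(p_A-zp_B)/(1-z)$, with $p_\infty=p_B$. For $z\in\mathbb H\setminus\{0\}$ this polynomial has no zero on the unit circle. By the argument principle it has $s_1$ zeros inside. The only zero of $p_0$ on the circle is the simple zero $1$. It continues to a zero $\zeta(z)=1+z+O(z^2)$ of $p_z$, which lies inside the circle for small $z<0$. Hence there is a continuous factorization
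\[
 p_z=p_z^-p_z^+,\qquad z\in\mathbb H,
\]
where $p_z^-$ is monic of degree $s_1$ with all zeros in $|\zeta|\le1$, and $p_z^+$ has degree at most $s_2$ and no zero in $|\zeta|\le1$. In terms of the coefficients $p^\pm_{z,j}$ of these factors, define
\begin{align*}
 \mathcal E_z^-&=\Big\{x\in\mathbb C^{m+1}:\ \sum_{j=0}^{s_1}p^-_{z,j}x_{i+j}=0,\ 0\le i\le m-s_1\Big\},\\
 \mathcal E_z^+&=\Big\{x\in\mathbb C^{m+1}:\ \sum_{j=0}^{s_2}p^+_{z,j}x_{i+j}=0,\ 0\le i\le m-s_2\Big\}.
\end{align*}
The first $s_1$ entries are coordinates on $\mathcal E_z^-$, and the last $s_2$ entries are coordinates on $\mathcal E_z^+$. Let $Z_z$ be $(\tilde A-z\tilde B)/(1-z)$ with row $0$ replaced by $(1,0,\dots,0)$. Its main rows annihilate $\mathcal E_z^\pm$. On the boundary rows we impose the usual Kreiss--Lopatinskii condition, which does not depend on $m$.
\begin{itemize}
\item[(D3)] For every $z\in\mathbb H$, the first $s_1$ rows of $Z_z$ restricted to $\mathcal E_z^-$, and the last $s_2$ rows restricted to $\mathcal E_z^+$, define nonsingular matrices $D_z^-$ and $D_z^+$.
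\end{itemize}

\begin{defn}\label{def:bvm}
A BVM is \emph{$r$-dissipative} if it satisfies (D1)--(D3).
\end{defn}

Backward Euler has $\Re\Lambda=1-\cos\theta$, and BDF2 started by a backward Euler step has $\Re\Lambda=(1-\cos\theta)^2$. Conditions (D1) and (D3) are immediate for both, so they are $1$- and $2$-dissipative, respectively. The fifth-order generalized Adams method is $3$-dissipative (Theorem~\ref{thm:gam}).

\subsection{MSKP method}

Let $\alpha,\beta>0$, $0\le\omega<2$ and $\gamma=(1-\omega/2)(\alpha+\beta)$. The MSKP method \cite{JZZ} is
\[
 \bm u^{(k+1)}=\bm u^{(k)}+P^{-1}(\bm b-Q\bm u^{(k)}),\qquad
 P=\gamma^{-1}(A+\alpha B)\otimes(\tau K+\beta M).
\]
GKPS is the case $\omega=0$, and KPS is the case $\omega=0$, $\alpha=\beta$. We consider only parameters for which $P$ is nonsingular. Put $C=B^{-1}A$ and $G=\tau M^{-1}K$. Lemma~\ref{lem:calc} shows that $C$ exists for an $r$-dissipative BVM and large $m$. The iteration matrix is $T=I-P^{-1}Q=t(C\otimes I,I\otimes G)$, where
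\begin{equation}\label{eq:t}
 t(\lambda,\mu)=1-\frac{\gamma(\lambda+\mu)}{(\lambda+\alpha)(\mu+\beta)}
 =\frac\omega2+\Big(1-\frac\omega2\Big)q,\qquad
 q=\frac{\lambda-\beta}{\lambda+\alpha}\cdot\frac{\mu-\alpha}{\mu+\beta}.
\end{equation}

We use the Euclidean inner product in time, any fixed real inner product in space, and their tensor product, all extended to complex vectors. For GKPS and MSKP, the \emph{iteration count} $N$ is the least $k$ with $\|T^k\|\le\eps$. For GMRES-MSKP, it is the least $k$ such that
\[
 \min_{\deg R\le k,\ R(0)=1}\|R(P^{-1}Q)\bm w\|\le\eps\|\bm w\|\qquad\text{for all real }\bm w,
\]
where $R$ ranges over real polynomials. This is the worst-case count of left-preconditioned GMRES without restarts. It does not depend on $\omega$, which only rescales $P$. If no such $k$ exists, we set $N=\infty$.

\section{Convergence analysis of MSKP method}\label{sec:conv}

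\subsection{Convergence region}

The scalar example $C=10$, $G=1$, $\alpha=10$, $\beta=1$, $\omega=0$ satisfies the assumptions of \eqref{eq:old}, but $T=-81/40$. The next theorem gives the correct range. Apart from the case of equality, its sufficiency part can also be deduced from \cite[Propositions~2.5 and~3.5]{BDP}.

\begin{thm}\label{thm:region}
Let $l>0$ and $u\ge0$. We have $\rho(T)<1$ for all real matrices $C$ and $G$ whose eigenvalues satisfy $\Re\lambda\ge l$ and $\Re\mu\ge u$, respectively, if and only if
\begin{equation}\label{eq:region}
 (\alpha-\beta+2l)(\alpha-\beta-2u)\le\omega(\alpha+\beta)(l+u).
\end{equation}
\end{thm}

\begin{proof}
The eigenvalues of $T$ are the numbers $t(\lambda,\mu)$. Put $a=l+\alpha$ and $b=u+\beta$. For $\lambda=l+\ii x$ and $\mu=u+\ii y$, expanding \eqref{eq:t} shows that $|t|<1$ is equivalent to
\[
 (l+u)\big(2ab-\gamma(l+u)\big)+\big[(2b-\gamma)x^2+2(\alpha+\beta-\gamma)xy+(2a-\gamma)y^2\big]>0 .
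\]
The form in brackets equals $2(l+u)>0$ at $(x,y)=(1,-1)$. Its determinant is $4ab-2\gamma(l+u)-(\alpha+\beta)^2$, which is the right side of \eqref{eq:region} minus the left side.

If the determinant is negative, the form is indefinite. Then $|t|>1$ for some $x,y$, and real $2\times2$ matrices realize these eigenvalues. Otherwise the form is positive semidefinite and the constant term is positive, so $|t|<1$ for all real $x,y$. The function $t$ is bounded and holomorphic on the product of the two half-planes. The strong maximum principle, applied in each variable, gives $|t|<1$ there.
\end{proof}

\subsection{Convergence rate with explicit parameters}

From now on the BVM is $r$-dissipative. We first estimate functions of $C$ in norm. For a matrix-valued holomorphic function $F$, write $F(C)=\frac1{2\pi\ii}\oint(z-C)^{-1}\otimes F(z)\,dz$.

\begin{lemma}\label{lem:calc}
There are constants $c_0,c_1,\sigma_0,m_0>0$ with the following property. For $m\ge m_0$ and $0<\sigma\le\sigma_0$, the matrix $B$ is nonsingular, and the eigenvalues of $C$ lie in the interior of the compact convex set
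\[
 \Omega_\sigma=\{z:\ \Re z\ge\sigma+c_0|z|^{2r}\}.
\]
Moreover, $\|F(C)\|\le c_1e^{c_1\sigma m}\max_{\Omega_\sigma}\|F\|$ for every $F$ holomorphic near $\Omega_\sigma$.
\end{lemma}

\begin{proof}
\emph{Step 1: the zeros of $p_z$.} Let $\Sigma_\sigma=\{\Re z\le\sigma+c_0|z|^{2r}\}\cup\{\infty\}$. Choose a small open square $\mathcal U$ centred at $0$ such that, on its closure, $\zeta(z)$ is bi-Lipschitz, $0<\partial_x\log|\zeta(x+\ii y)|\le2$, and the other zeros of $p_z$ stay away from $\zeta(z)$ and from the unit circle. In $\mathcal U$, the curve $|\zeta(z)|=1$ is an arc of the boundary locus. By (D2) it is a graph $x=\psi(y)\gtrsim y^{2r}$. If $c_0$ is small, every $z=x+\ii y\in\mathcal U\cap\Sigma_\sigma$ has $x\le2\sigma+\psi(y)$. Therefore
\[
 |\zeta(z)|\le e^{4\sigma},\qquad z\in\mathcal U\cap\Sigma_\sigma .
\]
The compact sets $\Sigma_{\sigma_0}$ shrink to $\mathbb H$ as $c_0,\sigma_0\downarrow0$. So we can fix $c_0$, $\sigma_0$ and $\varrho>1$ such that the following holds on $\Sigma_{\sigma_0}$. We have $|1-z|\ge1/2$, the factorization of $p_z$ extends continuously, and $(D_z^\pm)^{-1}$ are bounded. The zeros of $p_z^+$ have modulus at least $\varrho^2$. The zeros of $p_z^-$ have modulus at most $\varrho^{-2}$, except possibly $\zeta(z)$ when $z\in\mathcal U$. Finally, decrease $\sigma_0$ until $e^{5\sigma_0}<\varrho$. Below, terms containing $\zeta(z)$ are present only for $z\in\mathcal U$.

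\emph{Step 2: nonsingularity.} Let $z\in\Sigma_\sigma$. By partial fractions, the coordinate basis vectors of $\mathcal E_z^-$ have entries $c(z)\zeta(z)^j+O(\varrho^{-j})$ with $c(z)=O(1)$. Those of $\mathcal E_z^+$ have entries $O(\varrho^{j-m})$. Applying the boundary rows of $Z_z$ to these $s$ vectors gives the matrix
\[
 D_z=\begin{bmatrix}D_z^-&O(\varrho^{-m})\\ O(e^{4\sigma m})&D_z^+\end{bmatrix}.
\]
Since $e^{4\sigma_0}<\varrho$, taking a Schur complement shows that $D_z$ is nonsingular for large $m$, with $\|D_z^{-1}\|\lesssim e^{4\sigma m}$. The main rows of $Z_z$ are linearly independent, so their kernel has dimension $s$ and is spanned by these vectors. Hence $Z_z$ is nonsingular. Taking $z=\infty$ shows that $B$ is nonsingular. Taking $z$ finite shows that $C$ has no eigenvalue in $\Sigma_\sigma$.

\emph{Step 3: the resolvent.} Call a family of vectors $v(z)$, $z\in\partial\Omega_\sigma$, \emph{tame} if
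\[
 v_j(z)=c(z)\zeta(z)^j+c'(z)\zeta(z)^{m-j}+v_j'(z),\qquad |c|+|c'|+\|v'\|\lesssim e^{O(\sigma m)} .
\]
The basis vectors of Step 2 are tame. For $z\in\partial\Omega_\sigma$ and $j\in\mathbb Z$, put
\[
 \Gamma_j(z)=\frac1{2\pi\ii}\oint_{|w|=e^{5\sigma}}\frac{p_B(w)}{zp_B(w)-p_A(w)}\,w^{j-1}dw .
\]
After its principal part at $\zeta(z)$ is subtracted, the fraction is holomorphic and uniformly bounded on $\varrho^{-1}\le|w|\le\varrho$. Thus
\begin{equation}\label{eq:green}
 \Gamma_j(z)=c(z)\zeta(z)^j\mathbf 1_{j>0}+O(\varrho^{-|j|}),\qquad c(z)=O(1).
\end{equation}
Given $f\in\mathbb C^m$, set $f_0=0$. The solution of $(z\tilde B-\tilde A)y=\tilde Bf$ is $(0,(z-C)^{-1}f)$. The vector with entries $\sum_j\Gamma_{i-j}f_j$ satisfies the main rows of this system. By \eqref{eq:green}, its defect in each boundary row is $v(z)^Tf$ with $v$ tame. We remove the defects by adding a combination of the $s$ basis vectors, with coefficients found from $D_z^{-1}$. This gives
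\begin{equation}\label{eq:res}
 (z-C)^{-1}=\big[\Gamma_{i-j}(z)\big]_{i,j=1}^m+\sum_{n=1}^su^{(n)}(z)v^{(n)}(z)^T,\qquad u^{(n)},v^{(n)}\text{ tame}.
\end{equation}

\emph{Step 4: integration over $\partial\Omega_\sigma$.} Extend $F$ by zero outside $\Omega_\sigma$. By Fubini's theorem and Cauchy's formula, the first term of \eqref{eq:res} contributes to $F(C)$ the blocks
\[
 \frac1{2\pi\ii}\oint_{|w|=e^{5\sigma}}F\big(p_A(w)/p_B(w)\big)\,w^{i-j-1}dw .
\]
Conjugation by $\operatorname{diag}(e^{5\sigma j})$ turns them into a block Toeplitz matrix whose symbol is bounded by $\max\|F\|$. This contribution therefore has norm at most $e^{5\sigma m}\max\|F\|$.

For the other terms we use Carleson's embedding theorem \cite[Chapter~II]{Gar}: if a measure on the open unit disc gives mass $O(R)$ to every disc of radius $R$, then the integral of $|\sum x_jw^j|^2$ against it is $O(\sum|x_j|^2)$. The convex curve $\partial\Omega_\sigma$ has bounded length, and it has length at most $2\pi R$ in any disc of radius $R$. The bi-Lipschitz map $e^{-5\sigma}\zeta(z)$ sends $\partial\Omega_\sigma\cap\mathcal U$ into the open unit disc, so the theorem applies to the image of arc length. Consequently, for tame $v$,
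\[
 \oint_{\partial\Omega_\sigma}\Big\|\sum_jv_j(z)x_j\Big\|^2|dz|\lesssim e^{O(\sigma m)}\sum_j\|x_j\|^2 .
\]
Here the $x_j$ may be vectors, as one sees by summing over coordinates. By the Cauchy--Schwarz inequality, each rank-one term of \eqref{eq:res} contributes an operator of norm $\lesssim e^{O(\sigma m)}\max\|F\|$.
\end{proof}

Given $0\le\mu_-\le\mu_+$ and $0<\eps\le1/4$, and with $\nu$ as in \eqref{eq:nu}, we set
\[
 \ell=\log\frac1\eps,\qquad \eta=\mu_-+\frac\ell m,\qquad X=\min\big\{\eta^{-\nu},(\mu_+/\eta)^{1/2}\big\}.
\]
The two main theorems assume that
\begin{equation}\label{eq:small}
 \eta\le\eta_0\min\{1,\mu_+\}
\end{equation}
for a sufficiently small constant $\eta_0>0$. Since $\ell>1$, this forces $m\ge m_0$ and $\ell/m\le\sigma_0$. Since $\nu\ge1/2$, it also gives $X\ge\eta_0^{-1/2}$.

\begin{thm}\label{thm:upper}
Let the BVM be $r$-dissipative, let $0\le\phi<\pi/2$, and assume \eqref{eq:small}. Suppose that the numerical range of $G$ lies in
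\[
 S=\{\mu:\ \Re\mu\ge\mu_-,\ |\mu|\le\mu_+,\ |\Im\mu|\le\tan\phi\,\Re\mu\}.
\]
Then each of GKPS, MSKP with $\omega=1$, and GMRES-MSKP has $N\lesssim\ell X$ for the parameters
\begin{equation}\label{eq:par}
 \alpha=\eta X+d,\qquad\beta=\eta X-d,\qquad d=\frac12\Big(\mu_--\frac\ell m\Big).
\end{equation}
\end{thm}

\begin{proof}
Put $a=\eta X$ and $\sigma=\ell/m$. Both parameters are positive, because $|d|\le\eta/2$. The Crouzeix--Palencia theorem \cite{CP} bounds $\|f(G)\|$ by $1+\sqrt2$ times the maximum of $|f|$ on the numerical range of $G$, for $f$ holomorphic near that set. Together with Lemma~\ref{lem:calc}, it gives
\begin{equation}\label{eq:poly}
 \big\|R\big(q(C\otimes I,I\otimes G)\big)\big\|\le e^{c_2\ell}\max_{\Omega_\sigma\times S}|R(q)|
\end{equation}
for every polynomial $R$, where $c_2$ is a constant.

For $(\lambda,\mu)\in\Omega_\sigma\times S$, let $\lambda'=\lambda+d$, $\mu'=\mu-d$, $x=|\lambda'|$ and $y=|\mu'|$. Then
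\[
 q=\frac{\lambda'-a}{\lambda'+a}\cdot\frac{\mu'-a}{\mu'+a},\qquad
 1-q=\frac{2a(\lambda'+\mu')}{(\lambda'+a)(\mu'+a)} .
\]
We have $\Re\lambda'\ge\eta/2+c_0|\lambda|^{2r}\gtrsim\eta+x^{2r}$ and $\Re\mu'\ge\frac12\max\{\eta,\Re\mu\}$. In particular, $\eta/2\le x\lesssim1$ and $\eta/2\le y\le2\mu_+$. Also $|\Im\mu'|\le2\tan\phi\,\Re\mu'$, which gives $\Re\mu'\gtrsim y$ and $|\lambda'+\mu'|\gtrsim x+y$. Both factors of $q$ have modulus less than one, so
\begin{equation}\label{eq:q}
 1-|q|^2\gtrsim\frac{a(\eta+x^{2r})}{(a+x)^2}+\frac{ay}{(a+y)^2},\qquad
 |1-q|\gtrsim\frac{a(x+y)}{(a+x)(a+y)}\gtrsim\min\Big\{\frac xa,\frac ax\Big\}.
\end{equation}
By \eqref{eq:poly}, a stationary method has $N\lesssim\ell X$ as soon as $1-|t|^2\gtrsim1/X$ on $\Omega_\sigma\times S$.

If $X=(\mu_+/\eta)^{1/2}$, then $a=(\eta\mu_+)^{1/2}$ and $ay/(a+y)^2\gtrsim1/X$. This settles $t=q$ and $t=(1+q)/2$, and hence GMRES as well. Now let $X=\eta^{-\nu}$, so that $a=\eta^{1-\nu}$.

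For GKPS we have $\eta=a^{2r}$. By \eqref{eq:q}, $1-|q|^2\gtrsim a(a+x)^{2r-2}\ge a^{2r-1}=1/X$.

For MSKP we have $1/X=\eta/a=a^{2-1/r}$ and
\[
 1-|t|^2=\tfrac12(1-|q|^2)+\tfrac14|1-q|^2 .
\]
If $x\le a$, this is $\gtrsim\eta/a$. If $x\ge a$, it is $\gtrsim ax^{2r-2}+a^2/x^2$. The first summand is at least $a^{2-1/r}$ when $x\ge a^{1/(2r)}$, and the second is at least $a^{2-1/r}$ otherwise.

For GMRES-MSKP we have $a=\eta^{1/2}=1/X$, so $|1-q|\gtrsim1/X$. The polynomial $R_0(q)=n^{-1}\sum_{j=0}^{n-1}q^j$ satisfies $R_0(1)=1$ and $|R_0(q)|\le2/(n|1-q|)\le e^{-1}$ for some $n\asymp X$. The matrix $I-q(C\otimes I,I\otimes G)$ is a multiple of $P^{-1}Q$. Hence $R=R_0^{\lceil(c_2+1)\ell\rceil}$ defines a GMRES residual polynomial of degree $O(\ell X)$, and \eqref{eq:poly} completes the proof.
\end{proof}

\subsection{Optimality of the rate}

Let $\hat x(\theta)=\sum_jx_je^{-\ii j\theta}$, $\hat a(\theta)=e^{-\ii s_1\theta}p_A(e^{\ii\theta})$ and $\hat b(\theta)=e^{-\ii s_1\theta}p_B(e^{\ii\theta})$. On vectors supported in $[s+1,m-s-1]$, the matrices $A$ and $B$ multiply $\hat x$ by $\hat a$ and $\hat b$.

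Let $m\ge m_0$ and $1\le k\le m/L$, where $L\ge16s$ is a constant chosen in the next lemma. Put $j_0=\lceil m/4\rceil$, and let $\mathcal V$ be the space of vectors $x$ such that
\[
 \hat x=(\hat a+\alpha\hat b)^k\hat v,\qquad v\text{ supported in }[j_0,\,j_0+\lfloor m/2\rfloor].
\]
For $0\le j\le k$, the vector $x^{(j)}$ with transform $\hat b^j(\hat a+\alpha\hat b)^{k-j}\hat v$ is supported in $[s+1,m-s-1]$. Therefore $(A+\alpha B)x^{(j+1)}=Bx^{(j)}$ for $j<k$, that is, $x^{(j)}=(C+\alpha)^{-j}x$. It follows that
\begin{equation}\label{eq:mult}
 \widehat{f(C)x}=f(\Lambda)\,\hat x\qquad\text{for }x\in\mathcal V\text{ and }f(\lambda)=\frac{g(\lambda)}{(\lambda+\alpha)^k},
\end{equation}
where $g$ is any polynomial of degree at most $k$. Write $\|f\|_{\mathcal V}=\max\{\|f(C)x\|:x\in\mathcal V,\ \|x\|=1\}$.

\begin{lemma}\label{lem:packet}
The constant $L$ can be chosen so that the following holds. If $\delta\ge\alpha$ and $\lambda_0=\Lambda(\theta_0)$ satisfies $|\lambda_0+\delta|\ge Lk/m$, then every $f$ as in \eqref{eq:mult} has
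\[
 \|f\|_{\mathcal V}\ge\frac{|g(\lambda_0)|}{2|\lambda_0+\delta|^k}.
\]
\end{lemma}

\begin{proof}
Let $\Phi=\hat a+\delta\hat b$ and $E(\vartheta)=\Phi(\theta_0+\vartheta)/\Phi(\theta_0)$. We have $|\Phi(\theta_0)|\gtrsim|\lambda_0+\delta|\ge\max\{\delta,Lk/m\}$. Hence $|E'|,|E''|\le H:=c_3m/(Lk)$, where $c_3\ge1$ does not depend on $L$. Since $H\ge1$, Taylor's formula gives
\[
 |E(\vartheta)|^2\le1+\chi\vartheta+2H^2\vartheta^2,\qquad \chi=2\Re E'(0),\quad|\chi|\le2H .
\]
Let $n=\lfloor m/(8k)\rfloor\ge2$. Then $H\le16c_3n/L$, and we fix $L$ so large that $Hn+8H^2\le n^2/80$. In particular $|\chi|\le n$. From $|y-\sin y|\le y^2/2$ we obtain
\begin{equation}\label{eq:tilt}
 \Big(1-\frac\chi n\sin n\vartheta\Big)|E(\vartheta)|^2\le1+(Hn+8H^2)\vartheta^2\le1+\frac{n^2\vartheta^2}{80}.
\end{equation}
Let $F_n(\vartheta)=n^{-1}\sum_{j=0}^{n-1}e^{-\ii j\vartheta}$. The inequality $\sin^{-2}y\ge y^{-2}+1/3$ gives, for $|\vartheta|\le\pi$,
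\begin{equation}\label{eq:fejer}
 |F_n(\vartheta)|^{-2}=\frac{n^2\sin^2(\vartheta/2)}{\sin^2(n\vartheta/2)}
 \ge1-\frac{\vartheta^2}{12}+\frac{n^2\vartheta^2}{3\pi^2}\ge1+\frac{n^2\vartheta^2}{80}.
\end{equation}
By the Fej\'er--Riesz theorem, there is a polynomial $u$ in $e^{-\ii\vartheta}$ of degree less than $2n$ with $|u|^2=|F_n|^2(1-\frac\chi n\sin n\vartheta)$. By \eqref{eq:tilt} and \eqref{eq:fejer}, $|Eu|\le1$, with equality at $\vartheta=0$.

Put $n'=\lfloor m/4\rfloor+1$ and $\hat v(\theta_0+\vartheta)=e^{-\ii j_0\vartheta}u(\vartheta)^kF_{n'}(\vartheta)/\Phi(\theta_0)^k$. Since $2nk+n'-1\le m/2$, this defines a vector $x\in\mathcal V$. From $\Re\Lambda\ge0$ we get $|\hat a+\alpha\hat b|\le|\Phi|$, so $|\hat x(\theta_0+\vartheta)|\le|F_{n'}(\vartheta)|$ and $\|x\|^2\le1/n'\le4/m$. On the other hand, $f(C)x$ has $m$ entries, so
\[
 \sqrt m\,\|f(C)x\|\ge\big|\widehat{f(C)x}(\theta_0)\big|=\frac{|g(\lambda_0)|}{|\lambda_0+\delta|^k}.\qedhere
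\]
\end{proof}

Let $\kappa=\sup_{0<\theta<2\pi}\Re(1/\Lambda(\theta))$, which is finite by (D2).

\begin{lemma}\label{lem:krylov}
Let $\mu\ge0$ be an eigenvalue of $G$, and suppose that one of the three methods has $N=k\le m/L$. Then, for every $\delta\ge\max\{\alpha,Lk/m\}$,
\[
 \Big(\frac{|\mu-\alpha|}{\mu+\delta+2\kappa\delta\mu}\Big)^k\le2\eps .
\]
\end{lemma}

\begin{proof}
Denote the left side by $\Theta$, and let $\bm e$ be a real eigenvector for $\mu$. By \eqref{eq:t}, a real polynomial $R$ with $\deg R\le k$ and $R(0)=1$ satisfies $R(P^{-1}Q)(x\otimes\bm e)=f(C)x\otimes\bm e$. Here $f$ is as in \eqref{eq:mult}, with $g$ real and $g(-\mu)=(\alpha-\mu)^k$. This includes $R(P^{-1}Q)=T^k$. Consider
\[
 g_*(\lambda)=\frac{g(\lambda)}{(\delta-(1+2\kappa\delta)\lambda)^k}.
\]
On the boundary locus, $\Re(1/\lambda)\le\kappa$ gives $|\lambda+\delta|\le|\delta-(1+2\kappa\delta)\lambda|$. So $|g_*|\le2\|f\|_{\mathcal V}$ there, by Lemma~\ref{lem:packet}. In the variable $w=1/\lambda$, the locus runs from $-\ii\infty$ to $+\ii\infty$ inside the strip $0<\Re w\le\kappa$. It therefore separates the left half-plane from $w=2\kappa+1/\delta$, the only possible pole of $g_*$ on the Riemann sphere. By the maximum principle,
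\begin{equation}\label{eq:ideal}
 \Theta=|g_*(-\mu)|\le2\|f\|_{\mathcal V}\qquad\text{for every }R.
\end{equation}

It remains to find one vector that serves for all $R$. By \eqref{eq:mult},
\[
 \|f(C)x\|^2=\frac1{2\pi}\int_{-\pi}^\pi|f(\Lambda)|^2\,|\hat a+\alpha\hat b|^{2k}\,W\,d\theta,\qquad W=|\hat v|^2 .
\]
By the Fej\'er--Riesz theorem, $W$ ranges over all nonnegative trigonometric polynomials of degree at most $\lfloor m/2\rfloor$. Those with $\|x\|=1$ form a compact convex set. The integral is continuous, linear in $W$ and convex in $R$, so the minimax theorem \cite{Sion} allows us to interchange $\inf_R$ and $\max_W$. Thus \eqref{eq:ideal} yields a unit vector $x$ with $\|f(C)x\|\ge\Theta/2$ for all $R$. The factor multiplying $W$ is even in $\theta$, so we may take $W$ even and then $x$ real. The vector $\bm w=x\otimes\bm e$ shows that $\eps\ge\Theta/2$.
\end{proof}

\begin{thm}\label{thm:lower}
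Let the BVM be $r$-dissipative and assume \eqref{eq:small}. Suppose that $\mu_-$ and $\mu_+$ are eigenvalues of $G$. Then each of GKPS, MSKP and GMRES-MSKP has $N\gtrsim\ell X$ for every choice of its parameters.
\end{thm}

\begin{proof}
Let $k=N<\infty$ and $Y=\max\{1,k/\ell\}$. We show that $Y\le cX$ is impossible for a small constant $c$ that does not depend on $\eta_0$. For $\eta_0\le c^2$ it follows that $Y>cX\ge1$, and hence $k>c\ell X$.

Suppose that $Y\le cX$, and put $\delta=LY\eta$. Then
\begin{equation}\label{eq:facts}
 Y\eta^\nu\le c,\qquad Y^2\eta\le c^2\mu_+,\qquad Lk/m\le\delta\le Lc\min\{1,\mu_+\}.
\end{equation}
In particular $k\le m/L$ when $c$ is small. Since $2\eps\le e^{-\ell/2}$, every $\xi\ge0$ satisfies
\begin{equation}\label{eq:root}
 \xi^k\le2\eps\quad\Longrightarrow\quad\xi\le e^{-1/(2Y)}\le1-\frac1{4Y}.
\end{equation}

\emph{Step 1: $\alpha\le\delta$ for all three methods.} Otherwise we apply Lemma~\ref{lem:krylov} to $\mu_-\le\eta$, with $\alpha$ in place of $\delta$. By \eqref{eq:root} and $L\ge16$,
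\[
 \frac1{4Y}\le\frac{2\eta}\alpha+2\kappa\eta\le\frac1{8Y}+\frac{2\kappa c}Y,
\]
which is false for small $c$.

\emph{Step 2: GMRES-MSKP.} Lemma~\ref{lem:krylov} applied to $\mu_+$ gives $1/(4Y)\le2\delta/\mu_++2\kappa\delta$. By \eqref{eq:facts} with $\nu=1/2$, we get $1\lesssim c^2$, a contradiction.

\emph{Step 3: a common estimate for GKPS and MSKP.} For each small $y>0$, the boundary locus contains a point $\lambda_y$ with $|\lambda_y|=y$. By (D2), $0\le\Re\lambda_y\le c_4y^{2r}$. If $y\ge\delta$, then $|\lambda_y+\alpha|\ge Lk/m$. We apply Lemma~\ref{lem:packet} to $f=t(\cdot,\mu)^k$, with $\alpha$ in place of $\delta$. By \eqref{eq:root}, every eigenvalue $\mu$ of $G$ satisfies
\begin{equation}\label{eq:tsmall}
 |t(\lambda_y,\mu)|\le1-\frac1{4Y}\qquad\text{for small }y\ge\delta .
\end{equation}
Write $t(\lambda,\mu_+)=1-\gamma_+(\lambda+\mu_+)/(\lambda+\alpha)$, where $\gamma_+=\gamma/(\mu_++\beta)$. Taking $y=\delta$ gives
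\begin{equation}\label{eq:gplus}
 \gamma_+\mu_+\le\gamma_+|\lambda_\delta+\mu_+|\le2|\lambda_\delta+\alpha|\le4\delta .
\end{equation}

\emph{Step 4: MSKP.} Take $y=\delta^{1/(2r)}\ge\delta$. By \eqref{eq:tsmall} and \eqref{eq:gplus},
\[
 \frac1{4Y}\le1-\Re t(\lambda_y,\mu_+)
 =\gamma_+\Big(1+(\mu_+-\alpha)\frac{\Re\lambda_y+\alpha}{|\lambda_y+\alpha|^2}\Big)
 \lesssim\frac\delta{\mu_+}+\delta^{2-1/r}.
\]
Since $\nu(3-1/r)=2-1/r$, multiplying by $Y$ gives
\[
 1\lesssim Y^2\eta/\mu_++(Y\eta^\nu)^{3-1/r}\le2c^2,
\]
a contradiction.

\emph{Step 5: GKPS.} Now $t=q$ and $\gamma=\alpha+\beta$. We have $\mu_+\ge8\delta$ by \eqref{eq:facts}, so \eqref{eq:gplus} gives $\beta\le8\delta$ and $\gamma\le9\delta$. Take $y=\eta^{1/(2r)}=\eta^{1-\nu}$, so that $\delta\le Lcy\le y/2$. With $\chi=\alpha-\beta$,
\begin{equation}\label{eq:first}
 \Big|\frac{\lambda_y-\beta}{\lambda_y+\alpha}\Big|^2=1-\frac{\gamma(\chi+2\Re\lambda_y)}{|\lambda_y+\alpha|^2}.
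\end{equation}
If $\chi\ge(4+2c_4)\eta$, then $0<\alpha-\mu_-\le\delta$, and \eqref{eq:first} is at least
\[
 1-\frac{2\gamma\chi}{y^2}\ge1-\frac{\gamma\chi}{2\delta^2}\ge1-\frac{\gamma(\chi-2\mu_-)}{(\alpha-\mu_-)^2}
 =\Big(\frac{\mu_-+\beta}{\mu_--\alpha}\Big)^2 .
\]
This means $|t(\lambda_y,\mu_-)|\ge1$, contrary to \eqref{eq:tsmall}. Hence $\chi<(4+2c_4)\eta$, and \eqref{eq:first} is at least $1-O(\delta\eta/y^2)$. Moreover, $(\mu_+-\alpha)/(\mu_++\beta)=1-\gamma_+\ge1-4\delta/\mu_+$. Therefore
\[
 \frac1{4Y}\le1-|t(\lambda_y,\mu_+)|^2\lesssim\frac{\delta\eta}{y^2}+\frac\delta{\mu_+}.
\]
Multiplying by $Y$ gives $1\lesssim(Y\eta^\nu)^2+Y^2\eta/\mu_+\le2c^2$, a contradiction.
\end{proof}

\begin{cor}\label{cor:main}
Let the BVM be $r$-dissipative, let $M$ be symmetric positive definite, and let $K$ be symmetric positive semidefinite. Use the $M$-inner product in space, let $\mu_\pm$ be the extreme eigenvalues of $G$, and assume \eqref{eq:small}. Then \eqref{eq:main} holds for the three methods, and the parameters of Theorem~\ref{thm:upper} attain the minimum up to a constant factor.
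\end{cor}

\begin{proof}
The matrix $G$ is self-adjoint, so its numerical range is $[\mu_-,\mu_+]$. Apply Theorem~\ref{thm:upper} with $\phi=0$, and Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}\label{rem:rho}
The spectral radius does not control $N$. Take $\alpha=\beta=1$ and $\omega=0$, and let the eigenvalues of $G$ have nonnegative real parts. For $m\ge m_0$ the eigenvalues of $C$ lie in $\Omega_{\sigma_0}$, so $\rho(T)$ is bounded by a constant less than one. Yet if $G$ has an eigenvalue $0\le\mu\lesssim1/m$, then $N\gtrsim m$. Indeed, when $N\le m/L$, Lemma~\ref{lem:krylov} with $\delta=1$ gives $1-(2+2\kappa)\mu N\le1/2$.
\end{remark}

\section{Applications}\label{sec:appl}

\subsection{Fifth-order generalized Adams method}

All experiments in \cite{JZZ} use the fifth-order generalized Adams method (GAM-5). It has $s_1=s_2=2$ and $(\tilde Ax)_i=x_i-x_{i-1}$ for $i\ge1$. The entries $720(\tilde Bx)_i$ are
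\begin{align*}
 &251x_0+646x_1-264x_2+106x_3-19x_4,&&i=1,\\
 &{-19}x_{i-2}+346x_{i-1}+456x_i-74x_{i+1}+11x_{i+2},&&2\le i\le m-2,\\
 &11x_{m-4}-74x_{m-3}+456x_{m-2}+346x_{m-1}-19x_m,&&i=m-1,\\
 &{-19}x_{m-4}+106x_{m-3}-264x_{m-2}+646x_{m-1}+251x_m,&&i=m.
\end{align*}
The stability of the main formula is classical \cite{BT}. Our treatment of the last two rows follows the standard argument for outflow extrapolation \cite{Gol}.

\begin{thm}\label{thm:gam}
GAM-5 with these boundary rows is $3$-dissipative.
\end{thm}

\begin{proof}
Here $p_A=\zeta^2-\zeta$ and $720p_B=11\zeta^4-74\zeta^3+456\zeta^2+346\zeta-19$. Since $456>11+74+346+19$, Rouch\'e's theorem gives (D1). Condition (D2) with $r=3$ follows from
\[
 720\Re\big(p_A\overline{p_B}\big)(e^{\ii\theta})=110-165\cos\theta+66\cos2\theta-11\cos3\theta=44(1-\cos\theta)^3 .
\]

We turn to (D3). For $z=0$, the first two rows force $x_0=x_1=0$. Also $p_0^+=1$, so a vector in $\mathcal E_0^+$ vanishes up to index $m-2$, and the last two rows force $x_{m-1}=x_m=0$.

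Let $z\in\mathbb H\setminus\{0\}$ and $w=720/z$, so that $\Re w\le0$. Up to a nonzero factor, $p_z$ equals
\[
 11\zeta^4-74\zeta^3+(456-w)\zeta^2+(346+w)\zeta-19=(\zeta-\zeta_1)(\zeta-\zeta_2)(11\zeta^2+b\zeta+c),
\]
where $|\zeta_1|\le|\zeta_2|\le1$. Comparing the coefficients of $\zeta^3$, $\zeta^2$ and $1$ gives, in turn,
\[
 |b|\le96,\qquad|c|\ge456-192-11=253,\qquad|\zeta_1\zeta_2|\le\frac{19}{253}<\frac19 .
\]
Thus $|\zeta_1|<1/3$. Suppose that the first two rows annihilate a nonzero $x\in\mathcal E_z^-$. Then $x_0=0$, and we may take $x_1=1$. It follows that $x_j=\sum_{i=0}^{j-1}\zeta_1^i\zeta_2^{j-1-i}$, so $|x_j|\le3/2$. Row $1$ reads
\[
 w=646-264x_2+106x_3-19x_4 .
\]
The right side has real part at least $646-\frac32\cdot389>0$, a contradiction.

Now suppose that the last two rows annihilate $x\in\mathcal E_z^+$. Extend $x$ to all integers by the recurrence $11x_{j+2}+bx_{j+1}+cx_j=0$. Then the main formula also holds for $i=m-1$ and $i=m$. Subtracting the two boundary rows from it gives
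\[
 11\Delta^5x_{m-4}=0,\qquad 11\Delta^5x_{m-3}-19\Delta^5x_{m-4}=0,
\]
where $\Delta$ is the forward difference. So $\Delta^5x$ satisfies the same recurrence and has two consecutive zero entries. Hence it vanishes identically. Since $p_z^+$ and $(\zeta-1)^5$ are coprime, $x=0$.
\end{proof}

By Lemma~\ref{lem:calc}, the eigenvalues of $B^{-1}A$ for GAM-5 therefore have positive real parts for all large $m$. This property is assumed in \cite{JZZ}.

\subsection{2D diffusion and convection-diffusion equations}

Consider $u_t=u_{xx}+u_{yy}+f$ and $u_t+u_x=u_{xx}+u_{yy}+f$ on the unit square, for $0\le t\le1$ and with homogeneous Dirichlet conditions. As in \cite{JZZ}, we use centred differences of mesh size $h$ and GAM-5. Thus $M=I$ and $\tau=1/m$, and we use the Euclidean norm.

\begin{cor}\label{cor:pde}
There is a constant $c>0$ such that the following holds for both equations. If $\eps\le1/4$ and $\ell=\log(1/\eps)\le c\min\{m,h^{-2}\}$, then
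\[
 \min_{\text{parameters}}N\asymp
 \begin{cases}
 \min\{m^{5/6}\ell^{1/6},\ \ell^{1/2}/h\}&\text{for GKPS},\\
 \min\{m^{5/8}\ell^{3/8},\ \ell^{1/2}/h\}&\text{for MSKP},\\
 \min\{m^{1/2}\ell^{1/2},\ \ell^{1/2}/h\}&\text{for GMRES-MSKP}.
 \end{cases}
\]
\end{cor}

\begin{proof}
The five-point matrix $K_0$ is symmetric, with extreme eigenvalues of order $1$ and $h^{-2}$. So $\eta\asymp\ell/m$ and $\mu_+\asymp1/(mh^2)$, and Corollary~\ref{cor:main} settles the diffusion equation.

With convection, $K=K_0+K_1$, where $K_1$ is skew-symmetric and $\|K_1v\|^2\le v^*K_0v$. Since $\|v\|^2\lesssim v^*K_0v$, we get $|\Im v^*Kv|\lesssim\Re v^*Kv$. The numerical range of $K$ thus lies in a fixed sector, with real parts $\gtrsim1$ and moduli $\lesssim h^{-2}$. The eigenvalues of $K$ are the real numbers
\[
 h^{-2}\big(4-2\cos(i\pi h)-2(1-h^2/4)^{1/2}\cos(j\pi h)\big),\qquad1\le i,j<1/h,
\]
and the extreme ones again have order $1$ and $h^{-2}$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore apply with comparable values of $\mu_\pm$.
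\end{proof}

For $h\lesssim\tau$ and a fixed tolerance, the three optimal counts have order $m^{5/6}$, $m^{5/8}$ and $m^{1/2}$, uniformly in $h$. For MSKP, formula \eqref{eq:par} then gives $\alpha\asymp\beta\asymp m^{-3/8}$ with $\omega=1$.

\section{Conclusion and future work}\label{sec:concl}

We have corrected the convergence theorem of the MSKP method and strengthened it to two-sided bounds on the worst-case iteration count. For $r$-dissipative BVMs and self-adjoint nonnegative spatial operators in the range \eqref{eq:small}, the bounds match in the number of time steps, the tolerance and the extreme spatial eigenvalues. They quantify the separate gains from relaxation and from GMRES, and they provide parameters of optimal order without training or search.

Three questions remain. The first is to find the leading constants, which are what tuning of fixed parameters can still improve in the worst case. The second is to treat inexact inner solves and parameters that change during the iteration. The third is to extend the analysis to nondissipative schemes such as the trapezoidal rule.

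\end{document}
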